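# How Many Channels Make an Equivariant GNN Complete?

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant graph neural network (GNN) can be made complete by combining a fixed set of steerable features, the *basis set*, with weights computed from a scalar descriptor, the *canonical form*. This dynamic method appears to replace long many-body expansions by a few channels. We determine how many it needs on three-dimensional geometric graphs with $N$ nodes, symmetric graphs included. Approximating values takes $\Theta(N)$ channels. Approximating derivatives up to order $k\ge1$ takes $\binom{N}{\le k}^{1+o(1)}$ channels, for each of the two components and uniformly in $k$. This is $\Theta(N^k)$ for fixed $k$, and $2^{N+o(N)}$ for the exact representation of smooth functions. These costs arise when the weights are computed after pooling. With weights attached to nodes, four channels per node form a full-rank basis set on all graphs once $N$ is large relative to the output degree. Polynomially many channels per node represent every smooth equivariant function exactly.

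## 1 Introduction

Molecules and other particle systems enter machine learning as geometric graphs. Equivariant GNNs map them to scalars and tensors that transform correctly under rigid motions, and a model is *complete* if it can approximate every such map. The classical route to completeness is a linear expansion in tensor products of growing order and degree [1].

Cen et al. [2] proposed a shorter route, the *dynamic method*. It writes a target of degree $l$ as

$$\phi(X)=\sum_{c=1}^{C}\rho_c\big(\Gamma(X)\big)\,v_c(X),\tag{1}$$

where $\Gamma(X)\in\mathbb R^H$ is a canonical form, the $v_c$ are steerable features, and the $\rho_c$ are learned. They derive $\Gamma$ from four non-coplanar virtual nodes, construct a full-rank basis set on each asymmetric graph, and leave symmetric graphs open.

The output space has dimension $2l+1$, so a few channels seem to be enough. That count concerns one graph at a time, whereas a network uses the same continuous channels on all graphs. Applications also use its derivatives. Forces, vibrational frequencies and anharmonic couplings are derivatives of order one, two and three, and they are often needed at symmetric equilibria.

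In this paper, we determine the size of (1) at every level of accuracy (Table 1). The main result is a *binomial law*. To reproduce $k$ derivatives, the canonical form and the basis set each need about as many channels as there are clusters of at most $k$ nodes, and about that many suffice. With graph-level weights, the dynamic method therefore has essentially the size of a many-body expansion. We also show that moving the weights to the nodes reduces the exponential cost to a polynomial one.

**Table 1:** Number of channels for a fixed degree $l\ge1$.

| Accuracy | Canonical form $H$ | Basis set $C$, graph-level weights | Basis set per node, node-level weights |
|---|---|---|---|
| Values | $\Theta(N)$ | $\Theta(N)$ | at most $4$ |
| $k\ge 1$ derivatives, $k$ fixed | $\Theta(N^k)$ | $\Theta(N^k)$ | at most $N^{l+O(1)}$ |
| Exact, smooth | $2^{N+o(N)}$ | $2^{N+o(N)}$ | $N^{l\pm O(1)}$ |

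## 2 Related Work

**Equivariant GNNs.** Yarotsky [3] and Liu and Kileel [4] multiply generators of the equivariant polynomials by functions of invariant generators. Villar et al. [5] expand vector outputs in the node positions. Domina et al. [6] treat degree $l$ with weights attached to $l$-tuples of nodes. These expansions motivate our node-level results, in which the scalar inputs of the weights must also be few. Cen et al. [7] study full rank at a fixed symmetric graph, for almost all network parameters. We ask for one set of channels that works on all graphs.

**Completeness of equivariant GNNs.** Dym and Gortler [8] separate orbits with linearly many generic invariants, which gives the known bound $H=O(N)$ for values. Recent work gives degree bounds [9] and complete architectures [10] for the same separation problem. Dym, Lawrence and Siegel [11] show that continuous canonicalization is topologically obstructed. Singular descriptor Jacobians [12] and ill-conditioned bases near symmetric structures [13] have also been observed. We know of no earlier estimate of the number of channels needed for higher derivatives.

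**Invariant theory.** Bounding the number of generators from below through a cyclic stabilizer is an idea of Kac [14], developed by Dixmier, Erdős and Nicolas [15]. Our passage from local to global generators is modeled on Forster's bound [16] and on Whitney's approximation method [17]. Our treatment of reflections is related to the zero-sum analysis of dihedral invariants in [18].

## 3 Method

Section 3.1 fixes the setting. Section 3.2 treats values, Section 3.3 treats derivatives, and Section 3.4 introduces node-level weights. All proofs are in Appendix A.

### 3.1 Preliminaries

**Geometric graph.** Fix $N\ge8$ and a labeled topology with automorphism group $\Pi\le S_N$. A geometric graph is then given by its coordinates. Let $E\subset\mathbb R^{3N}$ be the space of centered coordinates, and let $\Omega\subset E$ consist of those with distinct nodes. The group $\mathfrak G=\mathrm O(3)\times\Pi$ acts on $\Omega$. Unless stated otherwise $\Pi=S_N$, which describes a complete graph with identical nodes.

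Since the nodes are distinct, the stabilizer $\mathfrak H$ of a graph $X$ embeds in $\mathrm O(3)$. The graph is *asymmetric* if $\mathfrak H$ is trivial.

**Steerable features.** Let $V$ be an irreducible representation of $\mathrm O(3)$ of degree $l\ge1$ and either parity, on which permutations act trivially. A *steerable map* is an equivariant map $\Omega\to V$. Its possible values at $X$ form the fixed space $V^{\mathfrak H}$. A basis set $v_1,\dots,v_C$ is *full-rank* at $X$ if its values span this space.

We write $\binom N{\le k}=\sum_{j\le k}\binom Nj$. Implied constants may depend on $l$, but not on $k$ unless $k$ is said to be fixed.

**Definition 1 ($C^k$-Completeness).** Let $0\le k\le\infty$. Approximation in $C^k$ means uniform approximation on compact subsets of $\Omega$, together with all derivatives of order at most $k$.

1. An invariant $C^k$ map $\Gamma:\Omega\to\mathbb R^H$ is *$C^k$-complete* if the functions $\rho\circ\Gamma$, with $\rho$ smooth, approximate every smooth invariant function in $C^k$.
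2. A basis set of class $C^k$ is *$C^k$-complete* if the sums $\sum_c w_cv_c$, with arbitrary invariant $C^k$ weights, approximate every smooth steerable map in $C^k$.

The least possible numbers of channels are denoted by $H_k(N)$ and $C_k(N,l)$.

Lower bounds on $C_k$ therefore hold however expressive the scalar part of the model is.

### 3.2 Rethinking full-rank basis sets: a perspective based on values

A $C^0$-complete basis set must be full-rank at every graph. Symmetric graphs do not prevent this, but they force many channels, even on their asymmetric neighbors.

**Theorem 1 (Linear Size for Values).** We have

$$3N-6\le H_0(N)\le 6N,\qquad \lfloor 3N/2\rfloor-3\le C_0(N,l)\le 3N+2l+1 .$$

The lower bound on $C_0$ already holds for continuous basis sets that are full-rank on all asymmetric graphs.

Differences of virtual nodes are steerable features of degree one. Hence a continuous equivariant rule needs at least $\lfloor3N/2\rfloor-2$ virtual nodes to be non-coplanar on every asymmetric graph. No choice of parameters achieves this with four.

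It is conjectured in [2] that scalar methods such as HEGNN [19] may be unable to reach full rank on symmetric graphs. Their degree-$l$ features are linear combinations of the edge harmonics of the input, for which there is an exact threshold.

**Proposition 1 (Edge Harmonics).** Let $V$ be the space of spherical harmonics of degree $l$. The span of the $Y^{(l)}(x_i-x_j)$ contains $V^{\mathfrak H}$ for every $X\in\Omega$ if and only if $l\le2$. For $l\ge3$ this fails on an asymmetric graph.

### 3.3 Reformulating completeness: a perspective based on derivatives

**Theorem 2 (Binomial Law).** For every $1\le k\le\infty$,

$$\max_{j\le k}\binom{N-4}{j}\ \le\ H_k(N),\ C_k(N,l)\ \le\ \binom N{\le k}\exp\!\Big(O\big(\min\{k,\sqrt N\log N\}\big)\Big).$$

Moreover, $H_2(N)=2N^2+O(N)$.

The upper bounds hold for every $\Pi$, with polynomial $\Gamma$ and $v_c$ that work together in (1). For $k=\infty$ the representation is exact. That is, near any compact set, every smooth invariant equals some $\rho\circ\Gamma$, and every smooth steerable map has the form (1), with smooth $\rho$ and $\rho_c$.

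Thus both quantities equal $\binom N{\le k}^{1+o(1)}$, uniformly in $k$. For $N=100$, the proofs give at least $147$ basis channels for values, $18{,}145$ scalars for Hessians, $142{,}880$ channels for third derivatives, and $6\times10^{27}$ channels for exactness.

The lower bound comes from a ring of $m$ nodes with a chain of nodes on its axis. Write the transverse displacements of the chain as complex coordinates $z$. All monomials $z^\alpha$ of degree $m$ respect the rotational symmetry, and none factors into smaller invariants. A nonlinear readout cannot create them, so each needs its own channel. The upper bound shows that no graph is substantially worse.

The obstruction also affects models that are trained only on values.

**Corollary 1 (Saturation).** Let $1\le k\le(N-4)/2$, and fix a smooth basis set with $C<\binom{N-4}k$. There are a polynomial steerable map $f$, a compact set $K$ and a constant $\kappa>0$ with the following property. If $M\ge1$ and the invariant weights have $C^{k+1}$ norm at most $M$ on $K$, then

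$$\sup_K\Big\|f-\sum_cw_cv_c\Big\|\ge\kappa M^{-k}.$$

### 3.4 Reaching completeness: weights on nodes

Let $X^i$ be obtained from $X$ by exchanging nodes $1$ and $i$. A *node-level model* has the form

$$\phi(X)=\sum_{i=1}^N\sum_{c=1}^C\rho_c\big(\Gamma(X^i)\big)\,v_c(X^i).\tag{2}$$

Here $\Gamma$ and $v_c$ respect $\mathrm O(3)$ and only the permutations that fix node $1$. The sum is steerable for the full group.

**Theorem 3 (Node-Level Completeness).**

1. If $N\ge24(2l+1)$, there are polynomial features with $C=4$ and $H=6N$ for which (2) approximates every continuous steerable map uniformly on compact sets.
2. There are polynomial features with $H,C=O(N^{l+9})$ for which every smooth steerable map has the form (2), with smooth $\rho_c$, near any compact set. Conversely, $C^l$-approximation by (2) requires $C\ge\frac1N\binom{N+l-3}{l}$.

The reason for the second part is that a non-collinear graph may have a large symmetry group, but always has a node with a small stabilizer. Pooling before the readout loses this advantage.

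## 4 Conclusion

We determined the size of the dynamic method on all geometric graphs with distinct nodes. With graph-level weights it is linear for values, of order $N^k$ for $k$ derivatives, and $2^{N+o(N)}$ for exact smooth representation. Node-level weights need constant and polynomial size for values and exactness, respectively. Thus distinguishing all graphs does not suffice for learning their physical response, and the order of pooling and readout can change the size exponentially.

## 5 Limitations

The lower bounds in Theorem 2 concern features that are fixed before the target is chosen, as in a universal canonical form or a frozen backbone. They do not cover a basis tailored to one target. The exponential bound uses large rings. Our upper bounds count channels, and we do not claim that the channels can be evaluated quickly. We have not determined the leading constant of $C_0$, or whether four channels per node is optimal. The work is theoretical and contains no experiments.

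## References

[1] N. Dym, H. Maron. On the universality of rotation equivariant point cloud networks. ICLR, 2021.

[2] J. Cen, A. Li, N. Lin, T. Xu, Y. Rong, D. Zhao, Z. Wang, W. Huang. Universally invariant learning in equivariant GNNs. NeurIPS, 2025.

[3] D. Yarotsky. Universal approximations of invariant maps by neural networks. *Constr. Approx.* 55, 2022.

[4] M. L. Liu, J. Kileel. Equivariant modeling with polynomial features via minimal homogeneous generators. arXiv:2611.24896.

[5] S. Villar, D. W. Hogg, K. Storey-Fisher, W. Yao, B. Blum-Smith. Scalars are universal. NeurIPS, 2021.

[6] M. Domina, F. Bigi, P. Pegolo, M. Ceriotti. Representing spherical tensors with scalar-based machine-learning models. arXiv:2505.05404.

[7] J. Cen, A. Li, N. Lin, Z. Wang, J.-R. Wen, W. Huang. Spectral symmetry fingerprints in equivariant representations. arXiv:2611.07410.

[8] N. Dym, S. J. Gortler. Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.* 25, 2025.

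[9] S. Hordan, H. Derksen, M. Petrache, N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612.

[10] N. Dym, T. Amir, G. C. Dang, C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384.

[11] N. Dym, H. Lawrence, J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML, 2024.

[12] S. N. Pozdnyakov et al. Local invertibility and sensitivity of atomic structure-feature mappings. *Open Res. Europe* 1, 2021.

[13] J. W. Abbott et al. Unconstrained learning of equivariant atomistic properties. arXiv:2610.31183.

[14] V. G. Kac. Root systems, representations of quivers and invariant theory. Lecture Notes in Math. 996, 1983.

[15] J. Dixmier, P. Erdős, J.-L. Nicolas. Sur le nombre d'invariants fondamentaux des formes binaires. *C. R. Acad. Sci. Paris* 305, 1987.

[16] O. Forster. Über die Anzahl der Erzeugenden eines Ideals in einem Noetherschen Ring. *Math. Z.* 84, 1964.

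[17] H. Whitney. On ideals of differentiable functions. *Amer. J. Math.* 70, 1948.

[18] K. Cziszter, M. Domokos. The Noether number for the groups with a cyclic subgroup of index two. *J. Algebra* 399, 2014.

[19] J. Cen et al. Are high-degree representations really unnecessary in equivariant graph neural networks? NeurIPS, 2024.

[20] G. E. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.

[21] G. W. Schwarz. Smooth functions invariant under the action of a compact Lie group. *Topology* 14, 1975.

[22] V. Poénaru. *Singularités $C^\infty$ en présence de symétrie*. Lecture Notes in Math. 510, 1976.

[23] J. E. Olson. Sums of sets of group elements. *Acta Arith.* 28, 1975.

[24] A. Geroldinger, F. Halter-Koch. *Non-Unique Factorizations*. Chapman & Hall/CRC, 2006.

[25] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

## A Theoretical Analysis and Proofs

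### A.1 Detailed preliminaries

We use the following standard results.

**Slices [20].** Let $X$ have stabilizer $\mathfrak H$, and let $S\subset E$ be an $\mathfrak H$-invariant complement to the tangent space of its orbit. The map $(g,s)\mapsto g(X+s)$ identifies a neighborhood of the zero section of $\mathfrak G\times_{\mathfrak H}S$ with a neighborhood of the orbit. Hence $\mathfrak G$-equivariant maps near the orbit correspond to $\mathfrak H$-equivariant maps near $0\in S$, with the same order of vanishing. For small $s$, the stabilizer of $X+s$ lies in $\mathfrak H$. Only finitely many conjugacy classes of stabilizers occur.

**Generators.** For a linear action of a compact Lie group, the invariant polynomials are finitely generated and separate orbits. The equivariant polynomial maps into $V$ form a finitely generated module over them. Every smooth invariant is a smooth function of the invariant generators [21]. Every smooth equivariant map is a combination of the module generators with smooth invariant coefficients [22]. For a finite group, generators of both kinds have degree at most the group order (Noether's bound).

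**Point groups.** If $X$ is collinear, then $\mathrm O(2)\le\mathfrak H\le\mathrm O(2)\times\mathbb Z_2$. Otherwise $\mathfrak H$ is finite, and it is one of two kinds:

- *axial*, meaning contained in $\mathrm O(2)\times\mathbb Z_2$, where $\mathbb Z_2$ reverses the axis;
- *polyhedral*, of order at most $120$ and with rotations of order at most $5$.

Every finite $\mathfrak H$ has a cyclic group of rotations of index at most $24$.

**Zero sums.** For a sequence $T$ in a finite abelian group, let $\Sigma(T)$ be the set of its nonempty subsums. Suppose $0\notin\Sigma(T)$. If the terms are distinct, then $|\Sigma(T)|\ge|T|^2/9$ [23]. If $T$ is partitioned into subsequences $T_i$, then $|\Sigma(T)|\ge\sum_i|\Sigma(T_i)|$ [24, §5.3].

**Jets.** The *$k$-jet* of a map at $X$ is its Taylor polynomial of order $k$, and the map is *$k$-flat* if this jet vanishes. Let $J$ be the algebra of $k$-jets of invariants at $X$, with maximal ideal $\mathfrak m$. Let $\mathcal M$ be the $J$-module of $k$-jets of steerable maps. Polynomial maps attain all these jets, by $C^k$ polynomial approximation and averaging.

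The slice identifies $J$ and $\mathcal M$ with the truncations of $\mathbb R[S]^{\mathfrak H}$ and $(\mathbb R[S]\otimes V)^{\mathfrak H}$ at degree $k$. Therefore

$$h_k(X)=\dim\mathfrak m/\mathfrak m^2,\qquad q_k(X)=\dim\mathcal M/\mathfrak m\mathcal M$$

count their minimal homogeneous generators of degree at most $k$.

We call $(\Gamma,v)$ *$k$-generating at $X$* if the components of $\Gamma-\Gamma(X)$ span $\mathfrak m/\mathfrak m^2$ and the $v_c$ span $\mathcal M/\mathfrak m\mathcal M$. Since $\mathfrak m$ is nilpotent, every jet in $J$ is then the jet of a polynomial in $\Gamma$. Likewise, every jet in $\mathcal M$ is attained by (1) with polynomial $\rho_c$.

### A.2 The lower bounds

**Values.** A $C^0$-complete $\Gamma$ separates orbits. It is therefore injective on a small slice at an asymmetric graph, which has dimension $3N-6$. Invariance of domain gives $H_0\ge3N-6$.

For the basis set, take $\lceil N/2\rceil$ points of a horizontal plane, no three collinear. Replace $\lfloor N/2\rfloor$ of them by vertical pairs centered at those points, with distinct small lengths. Center the result and call it $X_0$. A symmetry preserves each pair and so fixes the plane pointwise. Thus the stabilizer is generated by the reflection $s$ in that plane.

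The $(-1)$-eigenspace of $s$ on $\mathbb R^{3N}$ has dimension $\lfloor3N/2\rfloor$. It contains one translation and two infinitesimal rotations. Hence the $(-1)$-eigenspace $S^-$ of the slice has dimension $D=\lfloor3N/2\rfloor-3$. For small nonzero $y\in S^-$, the graph $X_0+y$ is asymmetric.

Since $l\ge1$, there is a nonzero $u\in V$ with $su=-u$. The map

$$y\mapsto\big(\langle v_c(X_0+y),u\rangle\big)_{c\le C}$$

is continuous and odd on a small sphere in $S^-$. If $C<D$, the Borsuk–Ulam theorem gives a zero. There the $v_c$ do not span $V$, so $C_0\ge D$.

**The ring and chain.** Let $3\le m\le N-3$. Let $X_0$ consist of a regular $m$-gon and $N-m$ nodes on its axis, all strictly on one side of its plane. The axis is the only line containing three nodes. So the stabilizer is the dihedral group of order $2m$ that fixes the axis pointwise.

Let $U\cong\mathbb C^n$, with $n=N-m-1$, be the space of transverse displacements of the axis nodes that sum to zero. The stabilizer acts on $U$ by $m$-th roots of unity and by complex conjugation. Every nonzero infinitesimal rotation moves the polygon, so $U$ lies in a slice. Every equivariant polynomial on $U$ is thus, near $0$, the restriction of a smooth equivariant map on $\Omega$.

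We expand functions on $U$ in $z$ and $\bar z$. The key observation is:

> An invariant function has no Taylor term $z^\alpha$ or $\bar z^\alpha$ with $0<|\alpha|<m$.

Fix $1\le j\le\min\{k,(N-4)/2\}$. These values of $j$ suffice for the maximum in Theorem 2.

**Basis sets.** As a representation of $\mathrm O(2)$, the space $V$ contains the standard plane $\mathbb C$. Project all outputs onto this plane.

For $j\ge2$, take $m=j+1$. Every $\bar z^\alpha$ with $|\alpha|=j$ is then an equivariant target. Let $b(f)$ be the vector of Taylor coefficients of these monomials in a map $f$. By the observation,

$$b\Big(\sum_cw_cv_c\Big)=\sum_cw_c(X_0)\,b(v_c).\tag{3}$$

All models therefore have $b$ in one real subspace of dimension at most $C$. This subspace is closed, so $C^j$-completeness requires

$$C\ge\binom{n+j-1}{j}=\binom{N-3}{j}.$$

For $j=1$, take $m=3$ and use the targets $z_1,\dots,z_n$. Identity (3) holds for their coefficients and gives $C\ge N-4$.

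**Canonical forms.** The case $j=1$ follows from $H_0\ge3N-6$. For $j\ge3$, take $m=j$ and the targets $\operatorname{Re}z^\alpha$ with $|\alpha|=j$. The part of $\Gamma-\Gamma(X_0)$ that involves only $z$ starts in degree $j$. Hence the coefficients of the $z^\alpha$ in $\rho\circ\Gamma$ lie in the real span of the $H$ coefficient vectors of the components of $\Gamma$. This gives $H\ge\binom{N-2}j$.

For $j=2$, put $N-4$ nodes on an axis. Below them, add two generic pairs of nodes, each exchanged by the half-turn about the axis. The stabilizer is generated by this half-turn. It acts by $-1$ on the space $U$ defined as before, which now has real dimension $2(N-5)$. Invariants have no linear part on $U$, and every quadratic form on $U$ is a target. The Hessian of $\rho\circ\Gamma$ on $U$ lies in the span of the $H$ Hessians of the components of $\Gamma$. Thus

$$H_2\ge(N-5)(2N-9)\ge\binom{N-4}2.$$

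**Proof of Corollary 1.** By (3), some linear functional $\Lambda$ of the $k$-th derivatives at $X_0$ vanishes on all models and equals $1$ on a polynomial target $f$. Let $K$ be a compact invariant neighborhood of $X_0$, and let $g$ be the error of a model. Taylor's theorem and the equivalence of norms on polynomials of degree at most $k$ give

$$1=\Lambda(g)\le B\big(r^{-k}\sup_K\|g\|+rM\big)$$

for all $0<r\le r_0$. The constants $B$ and $r_0$ do not depend on the weights. Take $r=\min\{r_0,1/(2B)\}/M$. ∎

### A.3 From local generators to a complete model

In this section and the next, $\Pi$ is arbitrary.

**Lemma 1 (Generic Channels).** Let $h,q\ge0$ be integers. There are a polynomial $\Gamma$ with $H=\max\{6N,h+3N\}$ and a polynomial basis set with $C=q+3N$ such that:

1. $\Gamma$ separates orbits;
2. for every finite $k$, the pair is $k$-generating at every $X$ with $h_k(X)\le h$ and $q_k(X)\le q$.

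*Proof.* Let $\sigma=(\sigma_1,\dots,\sigma_t)$ generate the invariant polynomials, and let $P=(P_1,\dots,P_p)$ generate the steerable ones. We take $\Gamma=A\sigma$ and $v=BP$ for generic constant matrices $A$ and $B$.

Fix $k$. The natural map $\mathbb R^p\to\mathcal M/\mathfrak m\mathcal M$ is onto; call its kernel $L_X$. A vector $a$ belongs to $L_X$ exactly when the $k$-jet of $a\cdot P$ is a linear combination of the jets of

$$(\sigma-\sigma(X))^\beta P_i,\qquad 1\le|\beta|\le k.$$

This condition is semialgebraic in $(X,a)$. Hence the union $\mathcal L$ of the spaces $L_X^\perp$, over all $X$ with $q_k(X)\le q$, is semialgebraic. Its dimension is at most $3N-3+q<C$.

For each nonzero $\lambda$, the equation $B\lambda=0$ imposes $C$ independent conditions on $B$. So almost every $B$ annihilates no nonzero vector of $\mathcal L$. Its rows then span $\mathbb R^p/L_X$ for all these $X$.

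The same argument applies to $A$ and $\mathfrak m/\mathfrak m^2$, using the monomials $(\sigma-\sigma(X))^\beta$ with $2\le|\beta|\le k$. In addition, the differences $\sigma(X)-\sigma(X')$ form a semialgebraic set of dimension less than $6N$. Almost every $A$ therefore annihilates no nonzero difference. Finally, we discard the union of the exceptional null sets over all $k$. ∎

**Lemma 2 (Gluing).** Let $\Gamma$ and $v$ be polynomial, with $\Gamma$ separating orbits. Let $f$ be a smooth steerable map and let $K\subset\Omega$ be compact.

1. If $k$ is finite and the pair is $k$-generating everywhere, then models (1) approximate $f$ in $C^k$ on $K$.
2. If the pair is $k$-generating for all $k$ at every point of $\operatorname{supp}f$, then $f$ equals a model (1) near $K$.

The same statements hold for invariant targets, with the single basis function $1$.

*Proof.* We may assume that $K$ is invariant.

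*Part 1.* The set $Y=\Gamma(\Omega)$ is semialgebraic. Choose a semialgebraic section $s:Y\to\Omega$ of $\Gamma$. For $y\in Y$, consider the linear map that sends polynomials $\rho_1,\dots,\rho_C$ of degree at most $k$ to the $k$-jet of (1) at $s(y)$.

By [25, Chapter 9], $Y$ has a finite stratification into smooth manifolds, satisfying the frontier condition, such that on each stratum $s$ is smooth and this linear map has constant rank. Its pseudoinverse gives polynomials $\rho^y=(\rho^y_c)$ whose model matches the $k$-jet of $f$ at $s(y)$. They depend smoothly on $y$ within each stratum, and they vanish whenever that jet vanishes.

Let $Y_j$ be the union of the $j$-dimensional strata. It is a submanifold, and

$$K_j=K\cap\Gamma^{-1}(Y_0\cup\dots\cup Y_j)$$

is compact. Put $K_{-1}=\varnothing$. We show that if $f$ vanishes near $K_{j-1}$, then up to an arbitrarily small $C^k$ error it is a model plus a smooth steerable map vanishing near $K_j$. Applying this to the successive residuals proves Part 1.

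Take a tubular neighborhood $T$ of $Y_j$ with a smooth retraction $\pi:T\to Y_j$. Choose a smooth cutoff $\chi$, compactly supported in $T$, that equals $1$ near $\Gamma(K_j\cap\operatorname{supp}f)$ and vanishes near $\Gamma(K_{j-1})$. Put

$$\rho_c(y)=\chi(y)\,\rho_c^{\pi(y)}(y),\qquad g=f-\sum_c\rho_c(\Gamma)v_c .$$

We claim that $g$ is $k$-flat on $K_j$. At points of $K_{j-1}$, and at points of $K_j$ outside $\operatorname{supp}f$, both $f$ and the model vanish nearby. Every other point lies in the orbit of some $X=s(y)$, where $y\in Y_j$ and $\chi=1$ near $y$.

For $X'$ near such an $X$, put $X''=s(\pi(\Gamma(X')))$. This map is smooth and fixes $X$, so $\|X'-X''\|=O(\|X'-X\|)$. The polynomials $\rho^{\pi(\Gamma(X'))}$ match the jet of $f$ at $X''$. Taylor's theorem gives

$$g(X')=O(\|X'-X''\|^{k+1})=O(\|X'-X\|^{k+1}),$$

which proves the claim.

Now let $\psi_\delta$ be an invariant cutoff that equals $1$ near $K_j$, is supported within distance $\delta$ of it, and has $i$-th derivatives of size $O(\delta^{-i})$. Radial mollification provides one. Flatness gives $\|\psi_\delta g\|_{C^k}=O(\delta)$, and $(1-\psi_\delta)g$ vanishes near $K_j$.

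*Part 2.* Fix $X\in\operatorname{supp}f$. Let $\theta$ and $Q$ be minimal homogeneous generators of the invariants and of the equivariant maps on the slice. Choose $k$ above all their degrees. By [21, 22], near $0$ we can write $\Gamma=\Phi(\theta)$ and $v=a(\theta)Q$ with smooth $\Phi$ and $a$.

The generating property says that $d\Phi(0)$ and $a(0)$ have full column rank. So $\Phi$ and the matrix $a$ have smooth local left inverses. Thus $\theta$ is a smooth function of $\Gamma$, and each component of $Q$ has the form (1). By [21, 22] again, $f$ has the form (1) on an invariant neighborhood $O_X$ of $X$. For $X\notin\operatorname{supp}f$, the same holds with zero weights.

Let $K'$ be a compact invariant neighborhood of $K$. For $X\in K'$, the compact set $\Gamma(K'\setminus O_X)$ does not contain $\Gamma(X)$. Choose a ball around $\Gamma(X)$ that avoids it. A partition of unity in $\mathbb R^H$, subordinate to finitely many of these balls, combines the local weights into a model equal to $f$ on $K'$. ∎

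### A.4 Counting local generators

Let $W=\mathbb R^{3N}$ with its $\mathfrak H$-action. The slice is a subrepresentation of $W$, and restriction is onto for both invariant and equivariant polynomials. It therefore suffices to count generators on $W$, and we may complexify.

Equivariant maps $W\to V$ are the invariants on $W\oplus V^*$ that are linear in $V^*$. Under this identification, minimal module generators are the minimal algebra generators of degree one in $V^*$.

Suppose that $\mathfrak H\le\mathrm O(2)\times\mathbb Z_2$, and put $\mathfrak A=\mathfrak H\cap(\mathrm{SO}(2)\times\mathbb Z_2)$. This subgroup is abelian of index at most two. Any $\tau\in\mathfrak H\setminus\mathfrak A$ is an involution that inverts $\mathfrak A$.

Choose coordinates that are eigenvectors of $\mathfrak A$. Call a monomial *neutral* if it is $\mathfrak A$-invariant, and *free* if it has no nonconstant neutral divisor.

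**Lemma 3 (Removing Reflections).** Modulo products of invariants of positive degree, the $\mathfrak H$-invariants of positive degree are spanned by the averages of neutral monomials that become free after at most two variable factors are deleted.

*Proof.* Averages of neutral monomials span the invariants. If $\mathfrak H=\mathfrak A$, only minimal neutral monomials are needed, and deleting one factor makes them free.

Otherwise write $\bar\mu=\tau\mu$, and let $t(\mu)$ be the class of $\mu+\bar\mu$ modulo products. For homogeneous $\mathfrak A$-invariants $\nu,\nu'$ of positive degree, expanding $(\nu+\bar\nu)(\nu'+\bar\nu')$ gives

$$t(\nu\nu')=-t(\nu\bar\nu').\tag{4}$$

If $\mu$ is a product of three nonconstant neutral monomials, we conjugate them one at a time. This gives $t(\mu)=-t(\bar\mu)=-t(\mu)$, so $t(\mu)=0$.

Minimal neutral monomials satisfy the conclusion. It remains to consider $\mu=\mu_1\mu_2$ with both factors minimal neutral. Delete one variable factor from each. If the result is not free, then $\mu_1=\alpha\beta$ and $\mu_2=\gamma\delta$, where all four factors are nonconstant and $\alpha\gamma$ is neutral. If $\alpha$ has character $\chi$, then $\beta,\gamma,\delta$ have characters $\chi^{-1},\chi^{-1},\chi$. Three applications of (4) give

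$$t(\alpha\beta\cdot\gamma\delta)=-t(\alpha\bar\delta\cdot\beta\bar\gamma)=t(\alpha\gamma\cdot\bar\beta\bar\delta)=-t(\alpha\gamma\cdot\beta\delta).$$

Hence $t(\mu)=0$. ∎

**Lemma 4 (Local Binomial Bound).** For every $X$ and $k$,

$$h_k(X),\,q_k(X)\le\min\Big\{(2l+1)\binom{3N+k}{k},\ \binom N{\le k}e^{O(\sqrt N\log N)}\Big\}.$$

Also $h_2(X)\le2N^2+O(N)$. If $X$ is collinear, all generators have degree at most $l+7$.

*Proof.* The first bound counts all polynomial maps of degree at most $k$. For polyhedral groups, Noether's bound gives $N^{O(1)}$ generators. In the remaining cases, Lemma 3 reduces the second bound, up to a factor $O(N^2)$, to counting the free monomials on $W$ of degree at most $k$.

*Axis variables.* Let $a$ nodes lie on the axis. Let $e$ be the character of $\mathfrak A$ given by its $\mathrm{SO}(2)$ component, and let $\epsilon$ be the character given by its $\mathbb Z_2$ component. The displacements of the axis nodes provide three groups of $a$ variables:

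- *positive* variables, with character $e$ or $e\epsilon$;
- *negative* variables, with character $e^{-1}$ or $e^{-1}\epsilon$;
- *height* variables, with character $1$ or $\epsilon$.

If $\epsilon$ is nontrivial, the axis nodes other than the origin are exchanged in pairs. In that case the positive variables split into two types, $e$ and $e\epsilon$, with at most $\lceil a/2\rceil$ of each. The same holds for the negative variables.

A free monomial cannot contain two disjoint nonconstant factors with characters in $\{1,\epsilon\}$, since one of them or their product would be neutral. Hence it has at most one height factor. It also has at most one positive factor or at most one negative factor.

*Collinear graphs.* All variables on $W$ are axis variables, and the $\mathrm{SO}(2)$ weights of $V$ have absolute value at most $l$. Start with a neutral monomial from Lemma 3, and delete its $V^*$ factor, if any, and at most two other factors. In the remaining free monomial, the numbers of positive and negative factors differ by at most $l+2$. Its degree is therefore at most $l+5$. The generator has degree at most $l+7$ on $W$, so there are $N^{O(1)}$ generators.

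*Finite axial groups.* Let $m$ be the order of the cyclic group $\ker\epsilon$, so that $|\mathfrak A|\le2m$. This group acts freely on the $b=N-a$ nodes off the axis. Since $X$ is not collinear, $b\ge m$, and thus $a+m\le N$. A free monomial is the product of a free monomial in the axis variables and a free monomial in the off-axis variables. We count these separately.

For the axis part, up to a factor $O(N^2)$ we may assume that all its factors are positive. Let its degree be $d\le k$. If $d\le m$, the number of possibilities is at most $\binom{a+d}{d}\le\binom Nd$.

Suppose $d>m$. Every product of $m$ positive variables has character in $\{1,\epsilon\}$. Freeness therefore forces $\epsilon\ne1$ and $d<2m$. It also forces all factors to have the same type. Otherwise two divisors of degree $m$ would have characters differing by $\epsilon$, and one would be neutral. There are thus at most $2\binom{p+d}{d}$ possibilities, where $p=\lceil a/2\rceil-1\le a/2$.

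If $d\le N/2$, this is at most $2\binom Nd$. If $d>N/2$, then $\binom N{\le k}\ge2^{N-1}$, while

$$\binom{p+d}{d}\le4^p(4/3)^d\le2^a(16/9)^m\le2^N.$$

Summing over $d<2N$, the axis part has at most $N^{O(1)}\binom N{\le k}$ possibilities.

The off-axis variables form $r=3b/m$ copies of the regular representation of $\ker\epsilon$. So each character of $\mathfrak A$ occurs among them at most $r$ times. Partition them into $r$ classes, each with pairwise distinct characters. Suppose that a free monomial uses $s_i$ distinct variables of class $i$. The two zero-sum inequalities give $\sum_is_i^2\le9|\mathfrak A|$. By Cauchy–Schwarz,

$$\sum_is_i\le3\sqrt{r|\mathfrak A|}\le3\sqrt{6N}.$$

Every exponent is smaller than $|\mathfrak A|\le2N$. The off-axis part therefore has at most $(6N^2+1)^{3\sqrt{6N}}$ possibilities. This proves the second bound.

*Degree two.* Write $W=W^{\mathfrak H}\oplus W'$. Then $h_2\le3N+\dim(\operatorname{Sym}^2W')^{\mathfrak H}$. The character of $W$ is

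$$\chi(g)=\operatorname{fix}(g)\operatorname{tr}(g),$$

where $\operatorname{fix}$ counts fixed nodes and the trace is taken on $\mathbb R^3$. An element fixing two nodes has trace at least $-1$, so $-N\le\chi\le3N$.

The character of $W'$ is $\chi'=\chi-\int\chi$, with integration against Haar measure. A function with range in an interval of length $4N$ has variance at most $4N^2$. Hence

$$\dim(\operatorname{Sym}^2W')^{\mathfrak H}=\tfrac12\int\big(\chi'(g)^2+\chi'(g^2)\big)\,dg\le2N^2+\tfrac32N.\qquad∎$$

**Proof of Theorems 1 and 2.** Section A.2 gives the lower bounds. For the upper bounds, apply Lemma 1 with $h=\max_Xh_k(X)$ and $q=\max_Xq_k(X)$, and then apply Lemma 2. When $k=\infty$, take the maxima over all finite orders too.

For $k=0$ we have $h=0$ and $q\le2l+1$. For $k\ge1$, use Lemma 4 together with

$$\binom{3N+k}k\le(4e)^k\binom Nk\qquad(k\le N).$$

The degree-two estimate gives $H_2\le2N^2+O(N)$. ∎

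### A.5 Node-level weights

Let $\mathfrak G'=\mathrm O(3)\times S_{N-1}$ be the subgroup fixing node $1$. The stabilizer of $X^i$ in $\mathfrak G'$ is identified with the stabilizer $\mathfrak H_i$ of node $i$ in $\mathfrak H$. The graphs $X^i$ and $X^j$ lie in the same $\mathfrak G'$-orbit exactly when $i$ and $j$ lie in the same $\mathfrak H$-orbit.

**Proof of Theorem 3, Part 1.** Let $o$ be the number of $\mathfrak H$-orbits of nodes. We first show that $\dim V^{\mathfrak H}\le o$. For collinear graphs the left side is at most one. Otherwise, take a cyclic group of rotations of order $m$ and index at most $24$. Then

$$\dim V^{\mathfrak H}\le2\lfloor l/m\rfloor+1\le\Big\lceil\frac{2l+1}m\Big\rceil\le\Big\lceil\frac N{24m}\Big\rceil\le o.$$

Let $\mathcal P$ be spanned by the module generators for $\mathfrak G'$, multiplied by monomials of degree less than $N$ in the invariant generators. By Lagrange interpolation, an element $P\in\mathcal P$ can take any prescribed values in $V^{\mathfrak H_i}$ at one $X^i$ from each node orbit. Consequently the linear map

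$$P\mapsto\Big(\sum_{i\in O}P(X^i)\Big)_{O\text{ a node orbit}}\in(V^{\mathfrak H})^o$$

is onto for every $X$.

Choose $v_1,\dots,v_4\in\mathcal P$. At a fixed $X$ with $V^{\mathfrak H}\neq0$, the $4o$ resulting vectors fail to span $V^{\mathfrak H}$ on a set of choices of codimension

$$4o-\dim V^{\mathfrak H}+1>3o.$$

The graphs with a given stabilizer $\mathfrak H$ form a semialgebraic set of dimension at most $3o$, since one node from each orbit determines the graph. There are finitely many stabilizers up to conjugacy. So almost every choice spans $V^{\mathfrak H}$ at every $X$.

By Lemma 1, take $\Gamma$ with $6N$ channels separating $\mathfrak G'$-orbits. At any $X$, the weights of distinct node orbits can be chosen independently. Hence some model (2) equals the target at $X$ and approximates it on an invariant neighborhood.

Combine these models with a $\mathfrak G$-invariant partition of unity. The resulting weights are continuous $\mathfrak G'$-invariant functions. By Stone–Weierstrass, they are uniform limits of polynomials in $\Gamma$ on compact sets. ∎

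**Proof of Theorem 3, Part 2.** Call a graph *good* if it is collinear or its stabilizer in $\mathfrak G'$ has order at most $10$.

Good graphs form an open set, by the slice theorem. Indeed, near a collinear graph every stabilizer induces at most two permutations of the nodes. A non-collinear graph has at most two symmetries that fix every node. So nearby non-collinear graphs have stabilizers of order at most four.

Every $X$ has some good $X^i$. This is clear if $X$ is collinear. For an axial group, a node off the axis has a stabilizer of order at most four. For a polyhedral group, a node other than the origin has a stabilizer of order at most ten.

At good graphs, Noether's bound and Lemma 4 show that all generators have degree at most $\max\{10,l+7\}\le l+9$. Lemma 1, applied to $\mathfrak G'$, gives features with $H,C=O(N^{l+9})$ that are $k$-generating at all good graphs for all $k$.

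Let $K$ be compact and $\mathfrak G$-invariant. Choose a smooth $\mathfrak G'$-invariant function $\chi_0\ge0$, compactly supported in the good set, such that

$$s(X)=\sum_i\chi_0(X^i)>0\quad\text{on }K.$$

The function $s$ is $\mathfrak G$-invariant. Let $\eta$ be a $\mathfrak G$-invariant cutoff that equals $1$ near $K$ and is supported in $\{s>0\}$. Put $\chi=\eta\chi_0/s$.

For a smooth steerable $f$, Lemma 2 writes $\chi f=\sum_c\rho_c(\Gamma)v_c$ near $K$. Since $f(X^i)=f(X)$ and $\sum_i\chi(X^i)=1$ there,

$$f(X)=\sum_i(\chi f)(X^i),$$

which is (2).

For the lower bound, take a collinear graph with stabilizer $\mathrm O(2)$. Its slice contains $\mathbb C^{N-2}$, and $V$ contains the plane of weight $l$. All $z^\alpha$ with $|\alpha|=l$ are equivariant targets in this plane. Every node weight is $\mathrm O(2)$-invariant, so it has no nonconstant Taylor term involving only $z$. As in (3), the coefficient vectors of all models lie in the span of $NC$ fixed vectors. Therefore $NC\ge\binom{N+l-3}{l}$. ∎

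### A.6 Edge harmonics

**Proof of Proposition 1.** The span of the edge harmonics is $\mathfrak H$-invariant. It fails to contain $V^{\mathfrak H}$ exactly when some nonzero $\mathfrak H$-invariant homogeneous harmonic polynomial $P$ of degree $l$ vanishes on all differences $x_i-x_j$.

Let $L$ be the span of these differences. For $l\le2$, linearity or polarization shows that $P$ vanishes on $L$. The stabilizer contains $\mathrm O(L^\perp)$. For $l=1$, invariance under this group forces $P=0$. For $l=2$, it makes $P$ a multiple of the squared distance to $L$, and harmonicity again forces $P=0$.

For $l\ge3$, take the harmonic polynomial

$$P(x,y,z)=z\,\operatorname{Im}(x+iy)^{l-1}.$$

Put $N-2$ nodes at generic positions on the $x$-axis, one at $(0,0,1)$, and one at $t(\cos\varphi,\sin\varphi,0)$. Here $\varphi=\pi/(l-1)$ and $t$ is generic. Every difference lies in the plane $z=0$, the plane $y=0$, or the vertical plane at angle $\varphi$. The polynomial $P$ vanishes on all three.

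A symmetry must preserve the $x$-axis, and by genericity it then fixes every node. The nodes are not coplanar, so the graph is asymmetric. ∎
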